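\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Range}{Range}
\newcommand{\rmax}{\tilde r_{\max}}

\begin{document}

\begin{frontmatter}
\title{Error Analysis of Hierarchical Tensor Sketching via a Trace Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the estimation error bound of Peng, Chen, Stoudenmire and Khoo for hierarchical tensor sketching. A trace identity and one induction over the tree bound the error of the estimator by a multiple of the Frobenius error of the empirical distribution. McDiarmid's inequality then finishes the proof. The argument needs no matrix concentration inequality, no union bound, no appeal to Wedin's theorem, and no error estimate for the tensor cores. It yields a sharper inequality, from which the original follows with its stated constants.
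\end{abstract}

\begin{keyword}
Density Estimation, Hierarchical Tensor Decomposition, Sketching, Perturbation Analysis
\end{keyword}
\end{frontmatter}

\section{Introduction}

In discrete density estimation, one observes independent samples $y^1,\dots,y^N$ from an unknown probability distribution $p^*$ on $[n_1]\times\cdots\times[n_d]$. The data are summarized by the empirical distribution
\[
\hat p=\frac1N\sum_{i=1}^N\delta_{y^i}.
\]
Peng, Chen, Stoudenmire and Khoo \cite{PCSK} turn $\hat p$ into a hierarchical tensor-network $\tilde p$ by solving small linear systems whose coefficients are sketches of $\hat p$. Their main theorem \cite[Theorem~6]{PCSK} bounds $\|\tilde p-p^*\|_F$ by $\rho^{\log_2 d}/\sqrt N$, up to an explicit prefactor and a logarithm, where $\rho$ measures the conditioning of the sketches. This paper gives a simpler proof of that theorem.

\subsection{Prior work}

Sketching estimators have been analyzed for tensor trains \cite{Hur} and tree networks \cite{Tang} by perturbing the equation for each core and following the errors through the contraction. The proof in \cite{PCSK}, which draws on the analysis of cross approximation in \cite{Qin}, has the same plan, and it is the only proof of the theorem that we know. It first shows that the algorithm recovers $p^*$ from exact data. It then bounds the error of each core using Wedin's theorem on pseudo-inverses \cite{Wedin}, and propagates these errors up the tree. Finally, it applies the matrix Bernstein inequality \cite{Tropp} at every node and takes a union bound.

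Two steps of that proof need extra conditions. Lemmas~10 and~11 of \cite{PCSK} bound the error of a one-sided sketch by that of the two-sided sketch, which can fail when the left sketch matrix is not square. Also, Wedin's theorem requires an equality of ranks that need not hold for a given sample. Our proof needs neither condition, so it confirms the theorem as stated.

Several of our ingredients are borrowed. Writing a sketched network as a product of operators applied to the input, and telescoping that product, is the method of Kressner, Vandereycken and Voorhaar \cite{KVV} for tensor trains and of Bucci and Verzella \cite{BV} for trees. Lemma~\ref{lem:factor} is the familiar exactness of generalized Nystr\"om and cross approximation for low-rank matrices; see \cite{Nakatsukasa} and \cite[Theorem~1]{Qin}. The trace computation in Lemma~\ref{lem:trace} is akin to those used to compare orthogonal projections in the Frobenius norm \cite{Xu}. Lemma~\ref{lem:conc} is standard, and Hsu, Kakade and Zhang \cite{HKZ} use it for the same purpose in learning hidden Markov models. All of these lemmas are proved below. Beyond basic linear algebra, we quote only McDiarmid's inequality \cite{McD}.

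\subsection{Contributions}

\begin{enumerate}
\item We measure all sampling error by the single number $\|\hat p-p^*\|_F$. This removes the matrix Bernstein inequality and the union bound.
\item We compare the empirical and exact pseudo-inverses only on the range of the exact matrix. There the difference satisfies a trace identity, which replaces Wedin's theorem.
\item We run the induction on approximations of the whole tensor $p^*$. This removes both the exact recovery theorem and the error estimate for the cores. It also replaces $\rho$ by a base that is never larger.
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:estimator} recalls the estimator and explains the idea of the proof. Section~\ref{sec:analysis} states the theorem and assembles it from two lemmas, and Section~\ref{sec:conclusion} concludes. \ref{app:prelim} contains two matrix identities, and \ref{app:proof} proves the two lemmas.

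\subsection{Notations}

Let $[n]=\{1,\dots,n\}$, and let $d=2^L$ with $L\ge1$. Repeatedly halving $[d]$ gives a binary tree whose nodes are sets of variables. The root $[d]$ has level $0$, and the leaves are the singletons, at level $L$.

For a tensor $q$ on $[n_1]\times\cdots\times[n_d]$ and a node $v$, the unfolding matrix $q_{[v]}$ has rows indexed by the variables in $v$ and columns indexed by the remaining variables. At the root it is a single column. We set $P_v=p^*_{[v]}$ and $\hat P_v=\hat p_{[v]}$. The Frobenius norm, spectral norm and Moore--Penrose inverse are written $\|\cdot\|_F$, $\|\cdot\|_2$ and $\dagger$. We freely use $\|XYZ\|_F\le\|X\|_2\|Y\|_F\|Z\|_2$.

A square matrix $X_v$ indexed by the variables in $v$ acts on tensors by $(X_vq)_{[v]}=X_vq_{[v]}$, so that $\|X_vq\|_F\le\|X_v\|_2\|q\|_F$. If $u,w$ are the children of $v$, then the actions of $X_u$ and $X_w$ commute, and $(X_uX_wq)_{[v]}=(X_u\otimes X_w)q_{[v]}$.

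\section{Density estimation via hierarchical sketching}\label{sec:estimator}

\subsection{Sketching and trimming}

Each non-root node $v$ at level $l$ carries two sketch matrices $S_v,T_v$, with $\tilde r^{(l)}$ columns each, and a target rank $r^{(l)}$. At the root we put $T_{[d]}=1$. For non-root $v$, define
\[
A_v=S_v^\top P_vT_v,\qquad \hat A_v=S_v^\top\hat P_vT_v .
\]
Let $M_v$ be the best approximation of $\hat A_v$ of rank at most $r^{(l)}$, obtained by truncating its singular value decomposition. The discarded left singular vectors lie in the kernel of $M_v^\dagger$, so
\begin{equation}\label{eq:trim}
M_v^\dagger M_v=M_v^\dagger\hat A_v .
\end{equation}

The estimator of \cite{PCSK} is contracted from the leaves to the root. At a leaf, $\tilde p_v=\hat P_vT_v$. At a node $v$ with children $u,w$,
\[
\tilde p_v=(\tilde p_u\otimes\tilde p_w)\hat G_v,\qquad
\hat G_v=(M_u^\dagger\otimes M_w^\dagger)(S_u\otimes S_w)^\top\hat P_vT_v .
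\]
The output $\tilde p$ is the column $\tilde p_{[d]}$, read as a tensor. The algorithm stores the cores $\hat G_v$ in a compressed form, which does not change $\tilde p$.

\subsection{Main idea}

For each non-root node, consider the two operators
\[
R_v=\tilde p_vM_v^\dagger S_v^\top,\qquad H_v=\tilde p_vA_v^\dagger S_v^\top .
\]
The first eliminates the cores from the recursion, which becomes
\begin{equation}\label{eq:rec}
\tilde p_v=(R_u\otimes R_w)\hat P_vT_v .
\end{equation}
The second gives the tensor $H_vp^*$, which uses the estimated network below $v$ and exact data everywhere else. We show that $R_vp^*$ is close to $H_vp^*$ by the trace identity, and that $H_vp^*$ is close to $p^*$ by induction.

\section{Analysis of estimation error}\label{sec:analysis}

The hypotheses of \cite[Theorem~6]{PCSK}, including the standing Assumption~5 there, imply the following conditions.

\begin{assumption}\label{ass}
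For every non-root node $v$ at level $l$, the matrices $S_v$ and $T_v$ have orthonormal columns, $\rank P_v\le r^{(l)}$, and
\[
\Range(P_vT_v)=\Range(P_v),\qquad \Range(P_v^\top S_v)=\Range(P_v^\top).
\]
\end{assumption}

This assumption is in force from now on. The bounds involve the following quantities.
\begin{enumerate}
\item We put $\epsilon=\|\hat p-p^*\|_F$ and $\rmax=\max_l\tilde r^{(l)}$.
\item We write $a,b,c,t$ for the constants $c_{A^\dagger},c_{\hat A^\dagger},c_p,c_{\tilde p}$ of \cite{PCSK}. They may depend on the sample, and for every non-root $v$ they satisfy
\[
\|A_v^\dagger\|_2\le a,\qquad \|M_v^\dagger\|_2\le b,\qquad \|p^*\|_F\le c,\qquad \|\tilde p_v\|_F\le t .
\]
\item The bound of \cite{PCSK} uses $\rho=a^2ct+a^2c^2$ and $\kappa=b^2+6ab^2c+6a^2bc$.
\item Our bound uses
\[
\lambda=1+at,\qquad \mu=t^2b(a+2b),\qquad
\Gamma=ac\Big(\lambda^L+\mu\sum_{j=0}^{L-1}\lambda^j\Big).
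\]
\end{enumerate}

Inequality \eqref{eq:original} below is the main theorem of \cite{PCSK}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $0<\delta<1$. With probability at least $1-\delta$,
\begin{equation}\label{eq:sharp}
\|\tilde p-p^*\|_F\le\Gamma\,\frac{1+\sqrt{\log(1/\delta)}}{\sqrt N}.
\end{equation}
On the same event, if $\rho>1$, then
\begin{equation}\label{eq:original}
\|\tilde p-p^*\|_F\le
3\sqrt{\rmax}\Big(1+\frac{t^2\kappa}{\rho-1}\Big)\rho^{\log_2d}\,
\frac{\log\big(2\rmax d\log_2(d)/\delta\big)}{\sqrt N}.
\end{equation}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:stable} gives $\|\tilde p-p^*\|_F\le\Gamma\epsilon$ for every sample, and Lemma~\ref{lem:conc} bounds $\epsilon$. Together they give \eqref{eq:sharp}.

It remains to compare constants. Lemma~\ref{lem:factor} shows that $ac\ge1$, so $\lambda\le ac\lambda\le ac(ac+at)=\rho$. Moreover, $ac\mu=t^2(a^2bc+2ab^2c)\le t^2\kappa$. Hence
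\[
\Gamma\le\rho^L+t^2\kappa\sum_{j=0}^{L-1}\rho^j\le\Big(1+\frac{t^2\kappa}{\rho-1}\Big)\rho^L .
\]
Finally, $1+\sqrt{\log(1/\delta)}\le\frac54+\log(1/\delta)\le\log(4/\delta)$ and $4\le2\rmax d\log_2d$. This proves \eqref{eq:original}, even without the factor $3\sqrt{\rmax}$.
\end{proof}

The next two remarks are not used in the proof. They are justified at the end of \ref{app:proof}.

\begin{remark}\label{rem:trim}
A best low-rank approximation in the spectral norm need not be unique. Inequality \eqref{eq:original} holds whichever one is taken as $M_v$.
\end{remark}

\begin{remark}\label{rem:linear}
For small sampling error, the same induction gives a bound linear in $d$. If $d\,a^2c(1+\mu)\epsilon\le1$, then $\|\tilde p-p^*\|_F\le2d\,ac(1+\mu)\epsilon$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The error bound for hierarchical tensor sketching rests on two facts. The empirical distribution is within $O(N^{-1/2})$ of $p^*$ in the Frobenius norm in every dimension, and the algorithm amplifies this error by at most $\Gamma$. The bound is thus a statement about stability. Showing that sketching reduces the variance of $\hat p$ would require a finer analysis.

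\appendix

\section{Preliminaries of Theorem~\ref{thm:main}}\label{app:prelim}

\begin{lemma}\label{lem:factor}
Put $W_v=A_v^\dagger S_v^\top P_v$ for non-root $v$, and $W_{[d]}=1$. Then every node satisfies
\[
P_vT_vW_v=P_v,\qquad 1\le\|W_v\|_2\le ac .
\]
\end{lemma}

\begin{proof}
Fix a non-root node and drop the subscript. The range conditions give matrices $X,Y$ with $P=PTX=YS^\top P$. Then $PT=YA$ and $S^\top P=AX$, so
\[
PTW=YAA^\dagger AX=YAX=PTX=P .
\]
Since $P\ne0$ and $\|T\|_2=1$, this forces $\|W\|_2\ge1$. Also $\|W\|_2\le\|A^\dagger\|_2\|P\|_F\le ac$. In particular $ac\ge1$, which covers the root.
\end{proof}

\begin{lemma}\label{lem:trace}
For any real matrices $A,M$ of the same size,
\[
\|(M^\dagger-A^\dagger)A\|_F^2-\rank A=\|M^\dagger(A-M)\|_F^2-\rank M .
\]
\end{lemma}

\begin{proof}
Let $K=M^\dagger A$, and let $\Pi$ be either of the orthogonal projections $A^\dagger A$ and $M^\dagger M$. Since $KA^\dagger A=K=M^\dagger MK$, we have $\tr(\Pi K)=\tr K$ in both cases. Therefore
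\[
\|K-\Pi\|_F^2-\rank\Pi=\|K\|_F^2-2\tr K
\]
is the same for both choices of $\Pi$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

We first prove the deterministic estimate, and then bound the sampling error.

\begin{lemma}\label{lem:stable}
For every sample, $\|\tilde p-p^*\|_F\le\Gamma\epsilon$.
\end{lemma}

\begin{proof}
Put $\eta=ac\epsilon$. The sketches have orthonormal columns, so for non-root $v$,
\[
\|\hat A_v-A_v\|_F\le\epsilon,\qquad \|R_v\|_2\le tb,\qquad \|H_v\|_2\le ta .
\]

\emph{Case 1: $\rank M_v\ge\rank A_v$ for every non-root $v$.} By Lemma~\ref{lem:trace} and \eqref{eq:trim},
\begin{equation}\label{eq:pinv}
\|(M_v^\dagger-A_v^\dagger)A_v\|_F\le\|M_v^\dagger(A_v-M_v)\|_F=\|M_v^\dagger(A_v-\hat A_v)\|_F\le b\epsilon .
\end{equation}
Lemma~\ref{lem:factor} gives $S_v^\top P_v=A_vW_v$, and hence
\begin{equation}\label{eq:RH}
\|(R_v-H_v)p^*\|_F=\|\tilde p_v(M_v^\dagger-A_v^\dagger)A_vW_v\|_F\le tb\eta .
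\end{equation}

For every node $v$, let $q_v$ and $\xi_v$ be the tensors whose unfoldings at $v$ are $\tilde p_vW_v$ and $(\hat P_v-P_v)T_vW_v$, respectively. Thus $q_v=\tilde p$ at the root and $q_v=H_vp^*$ elsewhere. By Lemma~\ref{lem:factor},
\[
\hat P_vT_vW_v=(p^*+\xi_v)_{[v]},\qquad \|\xi_v\|_F\le\eta .
\]
Let $h_l$ be the maximum of $\|q_v-p^*\|_F$ over the nodes at level $l$. At a leaf, $q_v=p^*+\xi_v$, so $h_L\le\eta$. If $v$ has children $u,w$ at level $l$, then \eqref{eq:rec} gives $q_v=R_uR_w(p^*+\xi_v)$. Since $R_u$ and $H_w$ commute,
\begin{equation}\label{eq:telescope}
\begin{split}
q_v-p^*={}&R_uR_w\xi_v+R_u(R_w-H_w)p^*+H_w(R_u-H_u)p^*\\
&+H_w(q_u-p^*)+(q_w-p^*).
\end{split}
\end{equation}
Using \eqref{eq:RH}, the five terms have norms at most $t^2b^2\eta$, $t^2b^2\eta$, $t^2ab\eta$, $ta\,h_l$ and $h_l$. Hence $h_{l-1}\le\lambda h_l+\mu\eta$, and
\[
\|\tilde p-p^*\|_F=h_0\le\Big(\lambda^L+\mu\sum_{j=0}^{L-1}\lambda^j\Big)\eta=\Gamma\epsilon .
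\]

\emph{Case 2: $\rank M_v<\rank A_v$ for some non-root $v$.} Here $\epsilon$ is so large that the triangle inequality suffices. The rank of $M_v$ is below the target rank, so $M_v=\hat A_v$. The row space of $A_v$ contains a unit vector $x$ with $M_vx=0$, and
\begin{equation}\label{eq:large}
1=\|A_v^\dagger(A_v-M_v)x\|_2\le a\epsilon .
\end{equation}
Thus $c\le\eta$, while $\epsilon\le\eta$ because $ac\ge1$. By \eqref{eq:rec}, $\tilde p=R_uR_w\hat p$ for the children $u,w$ of the root. Therefore
\[
\|\tilde p-p^*\|_F\le t^2b^2(c+\epsilon)+c\le(\mu+1)\eta\le\Gamma\epsilon .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:conc}
With probability at least $1-\delta$, we have $\epsilon\le\big(1+\sqrt{\log(1/\delta)}\big)/\sqrt N$.
\end{lemma}

\begin{proof}
McDiarmid's inequality \cite{McD} concerns a function $f$ of $N$ independent variables that changes by at most $\beta$ when any one variable is changed. It states that $\mathbb P[f\ge\mathbb Ef+s]\le\exp(-2s^2/(N\beta^2))$ for $s>0$.

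Changing one sample moves $\hat p$, and hence $\epsilon$, by at most $\beta=\sqrt2/N$. Moreover,
\[
(\mathbb E\epsilon)^2\le\mathbb E[\epsilon^2]=\frac1N\sum_xp^*(x)\big(1-p^*(x)\big)\le\frac1N .
\]
Take $f=\epsilon$ and $s=\sqrt{\log(1/\delta)/N}$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. We finish with the two remarks.

\begin{proof}[Proof of Remark~\ref{rem:trim}]
The rank of $A_v$ is at most the target rank, so any best approximation satisfies $\|M_v-\hat A_v\|_2\le\|A_v-\hat A_v\|_2\le\epsilon$. Hence $\|A_v-M_v\|_F\le\epsilon':=2\sqrt{\rmax}\,\epsilon$. The choice of $M_v$ was used only in \eqref{eq:pinv} and \eqref{eq:large}, whose final bounds now hold with $\epsilon'$ in place of $\epsilon$. So $\|\tilde p-p^*\|_F\le\Gamma\epsilon'$, and the unused factor $3\sqrt{\rmax}$ in \eqref{eq:original} absorbs the loss.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:linear}]
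The hypothesis gives $a\epsilon\le1/2$, so Case~1 applies. In \eqref{eq:telescope}, put $z=q_u-p^*=(H_u-I)p^*$. The columns of $z_{[w]}$ lie in $\Range(P_w)$, so $z_{[w]}=P_wT_wA_w^\dagger S_w^\top z_{[w]}$ by Lemma~\ref{lem:factor}. Consequently,
\[
\|(H_w-I)z\|_F=\|(q_w-p^*)_{[w]}T_wA_w^\dagger S_w^\top z_{[w]}\|_F\le ah_l^2 .
\]
The fourth term of \eqref{eq:telescope} therefore has norm at most $h_l+ah_l^2$, and
\[
1+ah_{l-1}\le(1+ah_l)^2+a\mu\eta\le(1+ah_l)^2e^{a\mu\eta}.
\]
Starting from $1+ah_L\le e^{a\eta}$, we obtain $1+ah_0\le e^{\theta}$ with $\theta=da(1+\mu)\eta\le1$. The claim follows from $e^\theta-1\le2\theta$.
\end{proof}

\end{document}
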